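\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Minimax double robust estimation of partially adaptive treatment strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially adaptive treatment strategy bases each decision on a few of the recorded covariates. The double robust estimators of Talbot, Moodie and Diorio require correct models for all treatment-confounder interactions, and come without a rate of convergence. We propose an estimator that needs no interaction model when the treatment model is correct, and we determine the best possible rate. We assume binary treatments, a bounded outcome, a fixed number $K$ of time-points, linear or H\"older smooth partial blips with a nondegenerate covariate distribution, and a margin condition with exponent $\alpha\le1$. The nuisance functions enter the error only through products of treatment and outcome errors. When each decision uses its own covariates, we prove a matching lower bound, exact in order for linear blips and sharp up to logarithms for smooth ones. It shows that errors compound over time. Even in a randomized trial, the minimax error for the first blip is $n^{-\alpha^{K-1}/2}$ with linear blips. With Lipschitz blips of one covariate and $\alpha=1$, it is $n^{-1/(3\cdot2^{K-1})}$ up to logarithms. Given bounds on the nuisance errors, we also construct confidence bands that are valid for any fixed $K$ without a margin condition, and whose width attains the same rate when one holds.
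\end{abstract}

\section{Introduction}

A central task of precision medicine is to turn longitudinal data into rules that say whom to treat and when. Such a sequence of rules is called an adaptive treatment strategy (ATS). It is commonly learned backward in time by estimating blips, that is, conditional effects of the current treatment given that the later rules will be followed (Murphy, 2003; Robins, 2004; Wallace and Moodie, 2015). Many covariates may be needed to control confounding, while only a few can be consulted in the clinic. A strategy restricted to those few is a partially adaptive treatment strategy (PATS).

Talbot, Moodie and Diorio (2021) defined the blips of a PATS recursively and proposed to estimate them by averaging fully conditional blips. Their main result states that these estimators are consistent if, at each time-point, the treatment model or the treatment-free model is correct and three parametric blip models are all correct. Two of the three describe effect modification by the entire history. Thus the interactions that a PATS leaves out must still be modeled correctly, even if the treatment probabilities are known.

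Stronger guarantees exist for neighboring problems. For a \emph{fixed} strategy, the sequentially double robust pseudo-outcomes of Luedtke et al (2017) and Rotnitzky, Robins and Babino (2017) need only one correct model per time-point. Luedtke and van der Laan (2016) used double robust losses to learn rules at two time-points with nested sets of tailoring variables. Kennedy (2023) gave error bounds for pseudo-outcome regression at a single time-point. Also at a single time-point, the product of the nuisance errors cannot be improved when only fitted nuisance functions are given (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024), although it can be when the underlying function classes are available (Gu, 2026).

These results do not settle the problem for a PATS, because its blips depend on later rules that are themselves unknown. In an ATS, a mistaken decision for a patient whose blip is near zero is nearly harmless. In a PATS, a blip near zero may be an average of large effects of both signs, and the mistake is passed to earlier time-points at full size. Chen, Chen and Gao (2025) studied this mechanism for functionals of a single rule with a regular decision boundary. Zhang et al (2018) obtained upper bounds for list-based strategies whose exponents worsen at each step backward. We know of no lower bound showing that such compounding is unavoidable, and of no minimax rate for the blips of a multi-stage PATS.

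In this paper, we obtain that rate together with a double robust estimator that attains it. Section~\ref{s:notation} gives the notation and reviews the existing estimators. Section~\ref{s:PATS} presents our estimator, the main theorem and confidence bands. Section~\ref{s:examples} illustrates the rates and shows that unconstrained regression of double robust pseudo-outcomes can be slower by a polynomial factor. Section~\ref{s:discussion} discusses the limits of the results. The longer proofs are in the appendices.

\section{Notation and review of partially adaptive strategy estimation}\label{s:notation}

\subsection{Notation}

We observe $n$ independent copies of $(X_1,A_1,\dots,X_K,A_K,Y)$, with covariates $X_j$, treatments $A_j\in\{0,1\}$ and an outcome $|Y|\le1$. The history before treatment $j$ is $H_j=(X_1,A_1,\dots,A_{j-1},X_j)$, and $\pi_j(a|h)=P(A_j=a|H_j=h)$. The tailoring variables $V_j$, written $H_j^*$ by Talbot et al, are any subvector of $H_j$. We make the usual causal assumptions:
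\begin{itemize}
\item[(A.1)] \textit{Consistency}: the observed variables equal their counterfactuals under the treatments received.
\item[(A.2)] \textit{Sequential exchangeability}: given $H_j$, $A_j$ is independent of the future counterfactual covariates and outcome.
\item[(A.3)] \textit{Positivity}: $\pi_j(a|H_j)>0$ almost surely, for $a=0,1$.
\end{itemize}
Starting from $Q_K(h,a)=\E[Y|H_K=h,A_K=a]$, define for $j=K,\dots,1$
\begin{equation}\label{eq:target}
\begin{aligned}
\gamma_j^*(v)&=\E[Q_j(H_j,1)-Q_j(H_j,0)\,|\,V_j=v],\qquad d_j(v)=I\{\gamma_j^*(v)>0\},\\
Q_{j-1}(h,a)&=\E[Q_j\{H_j,d_j(V_j)\}\,|\,H_{j-1}=h,A_{j-1}=a]\qquad(j>1).
\end{aligned}
\end{equation}
By the g-formula, $Q_j(h,a)$ is the mean outcome of patients with history $h$ who receive $a$ and then follow $d_{j+1},\dots,d_K$. Hence $\gamma_j^*$ and $d_j$ are the partial blip and the rule of Talbot et al (their Equation~2).

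In what follows, $P$ and $\E$ refer to a new patient, with all fitted functions held fixed, and $\Pr$ refers to the sample. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Estimation by averaging fully conditional blips}

The ``integrate'' and ``CE'' estimators of Talbot et al fit a model for $Q_j(h,1)-Q_j(h,0)$ and then average it given $V_j$. In the arXiv version of their paper, the pseudo-outcome removes the fully conditional effect of each later treatment received and adds the \emph{partial} blip of the recommended one.

This last step can fail when a later rule ignores part of the earlier history. Let $X_1,A_1,A_2$ be independent fair coins, let $V_1=X_1$, let $V_2$ be empty, and let
\[
\E[Y|X_1,A_1,A_2]=A_2\{\tfrac14+A_1(X_1-\tfrac12)\}.
\]
Then $\gamma_2^*=1/4$, $d_2=1$ and $\gamma_1^*(x)=x-1/2$. The pseudo-outcome $Y+\frac14-A_2\{\frac14+A_1(X_1-\frac12)\}$ has conditional mean $1/4$ for every $(X_1,A_1)$. The estimated first blip therefore tends to zero, even with saturated models. For this reason we use different pseudo-outcomes.

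\section{Estimation of partially adaptive treatment strategies}\label{s:PATS}

Fix a known constant $\Lambda\ge2$. We use the following conditions at each time-point $j$.
\begin{itemize}
\item[(B.1)] \textit{Partial blip model}. The analyst specifies one of two models, and it is correct.

\emph{Linear}: $\gamma_j^*(v)=\psi_j^\top\phi_j(v)$ for a known vector $\phi_j$ with $|\phi_j|\le\Lambda$, and all eigenvalues of $\E[\phi_j(V_j)\phi_j(V_j)^\top]$ are at least $1/\Lambda$. We then set $\beta_j=0$ and $\tau_j=n^{-1/2}$.

\emph{Smooth}: $V_j\in[0,1]^{p_j}$, $P(V_j\in S)\ge\vol(S)/\Lambda$ for all Borel $S\subset[0,1]^{p_j}$, and $\gamma_j^*$ lies in the H\"older ball $\mathcal G_j$ of order $s_j>0$ and radius $\Lambda$. We then set $\beta_j=p_j/s_j$ and $\tau_j=(\log n/n)^{1/(2+\beta_j)}$.
\item[(B.2)] \textit{Margin}. For some $\alpha_j\in(0,1]$, $P\{|\gamma_j^*(V_j)|\le x\}\le\Lambda x^{\alpha_j}$ for all $x>0$.
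\item[(B.3)] \textit{Working functions}. We are given treatment probabilities $\hat\pi_j\ge1/\Lambda$ and an outcome regression $|\hat Q_j|\le1$ such that, for some $\rho_j\in[0,1]$,
\[
\Rem_j:=\sum_{a=0}^1\E\Big[\big|(\hat\pi_j-\pi_j)(a|H_j)\big|\,\big|(\hat Q_j-Q_j)(H_j,a)\big|\Big]\le\rho_j .
\]
\end{itemize}
The H\"older ball of order $s$ consists of the functions whose derivatives of order less than $s$ are bounded by $\Lambda$, those of order $\lceil s\rceil-1$ being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$. The exponent $\alpha_j=1$ corresponds to a bounded density for $\gamma_j^*(V_j)$. In (B.3), $\rho_j=0$ is allowed as soon as one of the two working functions is correct. We treat the working functions as fixed, except in Corollary~\ref{cor}, where they are fitted.

\subsection{Pseudo-outcomes}

Given rules $\hat d_k$, set $\tilde Y_{K+1}=Y$ and, for $k=K,\dots,1$,
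\begin{gather*}
\tilde Y_k(a)=\hat Q_k(H_k,a)+\frac{I(A_k=a)}{\hat\pi_k(a|H_k)}\{\tilde Y_{k+1}-\hat Q_k(H_k,a)\},\\
\tilde Y_k=\tilde Y_k\{\hat d_k(V_k)\},\qquad Z_k=\tilde Y_k(1)-\tilde Y_k(0).
\end{gather*}
These are the transformations of Luedtke et al (2017) and Rotnitzky et al (2017), applied to estimated rules. They are bounded by a constant that depends only on $\Lambda$ and $K$, and $Z_j$ involves $\hat d_k$ only for $k>j$. Let
\[
M_k=P\{\hat d_k(V_k)\ne d_k(V_k)\},\qquad \cE_j=\sum_{k\ge j}\Rem_k+\sum_{k>j}M_k .
\]
The following lemma adds the effect of the rules to the known bias calculation.

\begin{lemma}\label{lem:bias}
For each $j$,
\[
\E\big|\E[\tilde Y_{j+1}|H_j,A_j]-Q_j(H_j,A_j)\big|\lesssim\sum_{k>j}(\Rem_k+M_k),\qquad
\E\big|\E[Z_j|V_j]-\gamma_j^*(V_j)\big|\lesssim\cE_j .
\]
\end{lemma}

\begin{proof}
Let $G_k(h,a)=\E[\tilde Y_{k+1}|H_k=h,A_k=a]-Q_k(h,a)$ and $\Delta_k(h,a)=\E[\tilde Y_k(a)|H_k=h]-Q_k(h,a)$. Then $G_K=0$ and
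\begin{align*}
\Delta_k&=(1-\pi_k/\hat\pi_k)(\hat Q_k-Q_k)+(\pi_k/\hat\pi_k)G_k,\\
G_{k-1}&=\E[\Delta_k(H_k,\hat d_k)+Q_k(H_k,\hat d_k)-Q_k(H_k,d_k)\,|\,H_{k-1},A_{k-1}].
\end{align*}
It follows that
\[
\sum_a\E|\Delta_k(H_k,a)|\le\Lambda\{\Rem_k+\E|G_k(H_k,A_k)|\},\qquad
\E|G_{k-1}|\le\sum_a\E|\Delta_k(H_k,a)|+2M_k .
\]
Both claims follow by backward induction, since $\E[Z_j|V_j]-\gamma_j^*(V_j)=\E[\Delta_j(H_j,1)-\Delta_j(H_j,0)|V_j]$.
\end{proof}

\subsection{Proposed estimator}\label{s:estimator}

Split the sample into $2K+1$ folds of size $n'=\lfloor n/(2K+1)\rfloor$. Each time-point has one fold for its blip and one for fitting its working functions, if needed. The last fold is kept for inferences. For $j=K,\dots,1$, we compute $Z_j$ on the blip fold of time $j$, regress it on $V_j$ to obtain $\hat\gamma_j$, and set $\hat d_j=I(\hat\gamma_j>0)$. At a linear time-point, the regression is ordinary least squares.

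A smooth time-point requires more care. Lemma~\ref{lem:bias} controls only the \emph{average} bias of $Z_j$, and this bias may be concentrated where the blip is near zero. We use a minimum distance estimator in the spirit of Yatracos (1985), constrained to the H\"older ball. Zhao and Wan (2023) used a related constraint to protect Lipschitz regression against corrupted responses.

Drop the index $j$, and let $\Pn$ denote the average over the fold. Partition $[0,1]^p$ into cubes $S$ of side $\nu=1/\lceil\tau^{-1/s}\rceil$. For $g\in\mathcal G$, let $g_S$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at the center of $S$, with coefficients rounded to multiples of $\tau$. The set $\mathcal N_S=\{g_S:g\in\mathcal G\}$ has at most $n^C$ elements. Put $\delta=C_0\tau$, where the constant $C_0$ is large enough for the union bound in Appendix~A and for $|g-g_S|\le\delta$ to hold on $S$.

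There is a constant $c_1>0$ such that, for every cube $S$ and every polynomial $q$ of degree less than $s$,
\begin{equation}\label{eq:poly}
\vol\{v\in S:|q(v)|\ge\tfrac12\textstyle\sup_S|q|\}\ge c_1\vol(S).
\end{equation}
Indeed, after rescaling $S$ to the unit cube, equivalence of norms bounds the Lipschitz constant of $q$ by $C\sup_S|q|$. Let $\mathcal U_S$ contain the zero function and those functions
\[
u=\sign(q-q')\,I(|q-q'|>14\delta)\,I_S,\qquad q,q'\in\mathcal N_S,
\]
for which $\vol\{u\ne0\}\ge c_1\nu^p$. Our estimator is
\[
\hat\gamma\in\operatorname*{arg\,min}_{g\in\mathcal G}\sum_SD_S(g),\qquad
D_S(g)=\max_{u\in\mathcal U_S}\Big(\big|\Pn[u(V)\{Z-g_S(V)\}]\big|-4\delta\,\Pn|u(V)|\Big).
\]
The criterion depends on $g$ only through $(g_S)_S$, so the minimum can be taken over a fixed finite subset of $\mathcal G$. The estimator uses neither the $\alpha_j$ nor the $\rho_j$.

\begin{lemma}\label{lem:reg}
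Suppose that $|Z|\le C$, that $(V,\gamma)$ satisfies (B.1), and let $e=\E|\E[Z|V]-\gamma(V)|$. Fix $\eta>0$. For large $n$, with probability at least $1-\eta$,
\[
\|\hat\gamma-\gamma\|_\infty\le C(\tau+e^{1/(1+\beta)}),\qquad \E\big(|\hat\gamma-\gamma|(V)-C\tau\big)_+\le Ce .
\]
\end{lemma}

The proof is in Appendix~A.

\subsection{Double robustness and optimality}

Define
\[
\lambda_j=\frac{\alpha_j}{1+\min(\alpha_j,\beta_j)} .
\]
Starting from $m_{K+1}=0$, define for $j=K,\dots,1$
\begin{equation}\label{eq:rates}
r_j=\tau_j+(\rho_j+m_{j+1})^{1/(1+\beta_j)},\qquad m_j=\tau_j^{\alpha_j}+(\rho_j+m_{j+1})^{\lambda_j}.
\end{equation}
Let $\underline r_j$ and $\underline m_j$ be given by the same recursion with $\underline\tau_k$ in place of $\tau_k$. Here $\underline\tau_k=\tau_k$ at linear time-points, and $\underline\tau_k=n^{-1/(2+\beta_k)}/\log^2n$ at smooth ones. The two sets of rates coincide if all blips are linear. Otherwise they differ by at most a power of $\log n$.

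\begin{theorem}\label{thm:main}
\textup{(a)} Assume (A.1)--(A.3) and (B.1)--(B.3), and fix $\eta>0$. For $n\ge n_0$, with probability at least $1-\eta$,
\[
\|\hat\gamma_j-\gamma_j^*\|_\infty\le Cr_j\quad\text{and}\quad P(\hat d_j\ne d_j)\le Cm_j\qquad\text{for all }j.
\]

\textup{(b)} Let $X_j=(V_j,U_j)\in[0,1]^{p_j}\times[0,1]$ with $p_j\ge1$, and let $\phi_j(v)=(1,v^\top)^\top$ at linear time-points. Let $\Lambda$ exceed a constant that depends only on $K$ and the $p_j,s_j,\alpha_j$. For $n\ge n_0$, every $j$, and all estimators $\tilde\gamma$ and $\tilde d$ computed from the sample and the working functions,
\[
\sup\Pr\big\{\|\tilde\gamma-\gamma_j^*\|_\infty\ge c\,\underline r_j\big\}\ge\tfrac13,\qquad
\sup\Pr\big\{P(\tilde d\ne d_j)\ge c\,\underline m_j\big\}\ge\tfrac13 .
\]
The suprema are over the laws and working functions that satisfy (A.1)--(A.3) and (B.1)--(B.3). If all $\rho_k=0$, they may be restricted to trials in which all treatments are independent fair coins.

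The constants $c$, $C$ and $n_0$ depend only on $K$, $\Lambda$, $\eta$, the dimensions, the $s_j$ and the $\alpha_j$.
\end{theorem}

\begin{proof}[Proof of (a)]
Apply Lemmas~\ref{lem:bias} and~\ref{lem:reg} at each time-point, with $\eta/K$ in place of $\eta$, conditionally on the folds already used. There is a constant $C_1$ such that, with probability at least $1-\eta$, for all $j$ and all $x>0$,
\begin{equation}\label{eq:key}
\|\hat\gamma_j-\gamma_j^*\|_\infty\le C_1\big(\tau_j+\cE_j^{1/(1+\beta_j)}\big),\qquad
P(|\hat\gamma_j-\gamma_j^*|>C_1\tau_j+x)\le C_1\cE_j/x .
\end{equation}
This step does not use (B.2).

We now convert these bounds into bounds on $M_j$, as in Audibert and Tsybakov (2007). If $\hat d_j(v)\ne d_j(v)$, then $|\gamma_j^*(v)|\le|\hat\gamma_j(v)-\gamma_j^*(v)|$. By (B.2), the two parts of \eqref{eq:key} give
\[
M_j\lesssim\tau_j^{\alpha_j}+\cE_j^{\alpha_j/(1+\beta_j)}\qquad\text{and}\qquad M_j\lesssim\tau_j^{\alpha_j}+x^{\alpha_j}+\cE_j/x .
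\]
Use the first bound if $\beta_j\le\alpha_j$ or $\cE_j=0$. Otherwise use the second with $x=\cE_j^{1/(1+\alpha_j)}$. In both cases,
\begin{equation}\label{eq:M}
M_j\lesssim\tau_j^{\alpha_j}+\cE_j^{\lambda_j}.
\end{equation}

It remains to show that $\cE_j\lesssim\rho_j+m_{j+1}$. This is (B.3) for $j=K$. If it holds at $j$, then \eqref{eq:M} gives $M_j\lesssim m_j$. Moreover $\cE_j\lesssim m_j$, because $\rho_j+m_{j+1}$ is bounded and $\lambda_j\le1$. Hence $\cE_{j-1}=\Rem_{j-1}+M_j+\cE_j\lesssim\rho_{j-1}+m_j$.
\end{proof}

Part (b) is proved in Appendix~B. The idea is that the data cannot determine the correct treatment of a small group at a late time-point. The treatment of that group decides the sign of the preceding blip for a second group, which in turn decides it for a third. Each step backward raises the size of the group to the power $\lambda_j$.

We next recover double robustness in its usual form. Suppose that $\pi_k\ge1/\Lambda$. On the fold reserved at time $k$, fit a treatment model by a method with $L^1(P)$ error $O_p(n^{-1/2})$ when the model is correct, such as logistic regression under its usual conditions. On the same fold, regress $\tilde Y_{k+1}$ by least squares on bounded functions of $(H_k,A_k)$ with a nonsingular second moment matrix. Truncate the fits to $[1/\Lambda,1-1/\Lambda]$ and $[-1,1]$, respectively.

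\begin{corollary}\label{cor}
In this setting, assume (A.1)--(A.3) and (B.1). Assume that, at each time-point $k$, the treatment model contains $\pi_k$ or the outcome model contains $Q_k$.
\begin{itemize}
\item[(i)] If $P\{\gamma_k^*(V_k)=0\}=0$ for all $k>j$, then $\|\hat\gamma_j-\gamma_j^*\|_\infty\to0$ in probability.
\item[(ii)] Under (B.2), $\|\hat\gamma_j-\gamma_j^*\|_\infty=O_p(r_j)$, with $r_j$ computed at $\rho_k=n^{-1/2}$. If all blips are linear, then $\hat\psi_j-\psi_j=O_p(n^{-\alpha_{j+1}\cdots\alpha_K/2})$.
\end{itemize}
\end{corollary}

\begin{proof}
If the treatment model is correct, then $\Rem_k=O_p(n^{-1/2})$. If the outcome model is correct, the first part of Lemma~\ref{lem:bias} and the linear case of Lemma~\ref{lem:reg} give $\Rem_k=O_p\{n^{-1/2}+\sum_{l>k}(\Rem_l+M_l)\}$. In both cases,
\[
\cE_k=O_p(n^{-1/2}+M_{k+1}+\cE_{k+1}),\qquad M_{K+1}=\cE_{K+1}=0 .
\]
The bounds \eqref{eq:key} still hold, since the functions defining $Z_k$ are independent of the blip fold of time $k$. Part (ii) follows from \eqref{eq:M} by the same induction as above. For (i), replace \eqref{eq:M} by $M_k\le P\{|\gamma_k^*(V_k)|\le\|\hat\gamma_k-\gamma_k^*\|_\infty\}$, which tends to zero in probability when the norm does.
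\end{proof}

A correct treatment-free model and a correct fully conditional blip together form a correct model for $Q_k$. The specification requirement on the working models is therefore weaker than that of Talbot et al. Where the treatment model is correct, nothing is asked of the fully conditional blip. The condition on ties in (i) cannot simply be dropped, for this or any other estimator.

\begin{proposition}\label{prop:ties}
There is a family of randomized trials with $K=3$, satisfying (B.1) with linear blips, such that no estimator is consistent for $\gamma_1^*$ in \eqref{eq:target} at every member of the family.
\end{proposition}

The proof is in Appendix~C.

\subsection{Inferences}

Talbot et al recommend an $m$-out-of-$n$ bootstrap and leave its extension beyond two time-points open. The bounds \eqref{eq:key} give another route, which applies to any $K$. It requires known values of $\rho_k$; in a randomized trial, these can be taken to be zero.

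Let $\epsilon_n=\{\log(2K/\eta)/(2n')\}^{1/2}$. Let $\hat F_j(x)$ be $\epsilon_n$ plus the proportion of the last fold with $|\hat\gamma_j(V_j)|\le x$. For $j=K,\dots,1$, compute
\begin{gather*}
\hat\cE_j=\sum_{k\ge j}\rho_k+\sum_{k>j}\hat m_k,\qquad \hat r_j=C_1\big(\tau_j+\hat\cE_j^{1/(1+\beta_j)}\big),\\
\hat m_j=\min\Big[\hat F_j(\hat r_j),\ \inf_{x>0}\big\{\hat F_j(C_1\tau_j+x)+C_1\hat\cE_j/x\big\}\Big].
\end{gather*}

\begin{theorem}\label{thm:band}
Assume (A.1)--(A.3), (B.1) and (B.3). For $n\ge n_0$, with probability at least $1-2\eta$, we have $|\hat\gamma_j(v)-\gamma_j^*(v)|\le\hat r_j$ for all $j$ and $v$. If (B.2) also holds, then $\hat r_j\le Cr_j$ for all $j$ on the same event.
\end{theorem}

\begin{proof}
An empirical distribution function based on $n'$ observations has uniform error greater than $\epsilon$ with probability at most $2e^{-2n'\epsilon^2}$ (Massart, 1990). So, with probability at least $1-2\eta$, \eqref{eq:key} holds and $0\le\hat F_j(x)-P(|\hat\gamma_j|\le x)\le2\epsilon_n$ for all $j$ and $x$.

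Suppose that $\cE_j\le\hat\cE_j$, which is true for $j=K$. Then $\|\hat\gamma_j-\gamma_j^*\|_\infty\le\hat r_j$. If $\hat d_j(v)\ne d_j(v)$, then $|\hat\gamma_j(v)|\le|\hat\gamma_j(v)-\gamma_j^*(v)|$, so \eqref{eq:key} gives $M_j\le\hat m_j$. Hence $\cE_{j-1}\le\hat\cE_{j-1}$, and coverage follows by induction.

Under (B.2), \eqref{eq:key} also gives
\[
\hat F_j(\hat r_j)\le\Lambda(2\hat r_j)^{\alpha_j}+2\epsilon_n,\qquad
\hat F_j(C_1\tau_j+x)\le\Lambda(2C_1\tau_j+2x)^{\alpha_j}+C_1\hat\cE_j/x+2\epsilon_n .
\]
Since $\epsilon_n\lesssim\tau_j^{\alpha_j}$, we obtain $\hat m_j\lesssim\tau_j^{\alpha_j}+\hat\cE_j^{\lambda_j}$ as in \eqref{eq:M}. The induction that follows \eqref{eq:M} then yields $\hat\cE_j\lesssim\rho_j+m_{j+1}$.
\end{proof}

\section{Examples}\label{s:examples}

\subsection{Randomized trials}

Take all $\rho_j=0$ and the same model at every time-point. With linear blips, \eqref{eq:rates} gives $r_1\asymp n^{-\alpha^{K-1}/2}$. With smooth blips, $s\ge p$ and $\alpha=1$, it gives
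\[
r_1\asymp(\log n/n)^{\frac{s}{2s+p}\left(\frac{s}{s+p}\right)^{K-1}} .
\]
Thus, for smooth blips, the exponent decreases geometrically in $K$ even when $\alpha=1$. Table~\ref{tab} gives some values. These losses occur with known treatment probabilities, so better nuisance estimation cannot remove them.

\begin{table}[h]\centering
\caption{Minimax error for the first blip in a randomized trial, ignoring logarithms}\label{tab}
\begin{tabular}{lcccc}
\toprule
Partial blips & $K=1$ & $K=2$ & $K=3$ & $K=4$\\
\midrule
Linear, $\alpha=1$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Linear, $\alpha=1/2$ & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/8}$ & $n^{-1/16}$\\
Smooth, $s=2$, $p=1$, $\alpha=1$ & $n^{-2/5}$ & $n^{-4/15}$ & $n^{-8/45}$ & $n^{-16/135}$\\
Smooth, $s=1$, $p=1$, $\alpha=1$ & $n^{-1/3}$ & $n^{-1/6}$ & $n^{-1/12}$ & $n^{-1/24}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with unconstrained pseudo-outcome regression}

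The usual double robust learner aims to recover $\E[Z_j|V_j]$. Even exact recovery of this function is not optimal here. Let $K=2$ and let $V_1$ be empty. Let $A_1$ be a fair coin, $V_2$ uniform on $[0,1]$, and $\xi$ a fair random sign recorded in $X_2$, all independent. For small $t$, put $\omega(v)=\sqrt t\,I(\frac12-t\le v\le\frac12)$, $\pi_2(1|H_2)=\{1+\xi\omega(V_2)\}/2$ and
\[
Q_2=\tfrac14(A_2-\tfrac12)(V_2-\tfrac12)+\tfrac14(A_1-\tfrac12)A_2+\xi\omega(V_2).
\]
Suppose that the working functions omit $\xi$, so that $\hat\pi_1=\hat\pi_2=1/2$ and $\hat Q_2=Q_2-\xi\omega$. Then (B.3) holds with $\rho_1=0$ and $\rho_2=t^2$.

The formula for $\Delta_2$ gives $\E[Z_2|V_2=v]=(v-\frac12)/4+2\omega(v)^2$. The rule based on its sign wrongly treats the interval $[\frac12-t,\frac12]$. With that rule, $\E[Z_1]-\gamma_1^*=t/4=\rho_2^{1/2}/4$. In contrast, our estimator with a smooth model of order $s>1$ has error $O_p(\tau_2+\rho_2^{s/(s+1)})$ for $\gamma_1^*$. This is smaller by a power of $n$ when $\rho_2=n^{-b}$ with $0<b<2s/(2s+1)$.

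\section{Discussion}\label{s:discussion}

Under our conditions, a PATS can be estimated with one correct nuisance model per time-point and without a parametric model for its blips. Theorem~\ref{thm:main} also shows that tailoring on fewer variables has a statistical price. A rule that ignores earlier information can transmit its mistakes backward at full size, and recursion \eqref{eq:rates} measures the worst-case effect.

Several restrictions should be kept in mind. We have retained the recursive estimand of Talbot et al. Backward induction over restricted rules need not maximize the mean outcome among all such rules (see Sakaguchi, 2021), and we make no claim about that different target. The least favorable laws use distinct tailoring variables whose distributions have atoms. Faster rates may be possible with nested tailoring variables, bounded densities or regular decision boundaries. The lower bound in the $\rho_j$ concerns estimators that know only (B.3) about the nuisance functions. For smooth blips, a logarithmic gap remains, the smoothness is assumed known, and we have not given an efficient algorithm. Finally, the bands use worst-case constants and will be conservative. Sharper practical versions would be a useful next step.

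\section*{Appendix A - Regression with a biased pseudo-outcome}

We prove Lemma~\ref{lem:reg}. Write $b(V)=\E[Z|V]-\gamma(V)$.

\subsection*{Linear blips}

We have $\hat\psi-\psi=(\Pn\phi\phi^\top)^{-1}\Pn[\phi(Z-\gamma)]$. The second factor has mean $\E[\phi b]$, whose norm is at most $\Lambda e$. By Chebyshev's inequality, with probability at least $1-\eta$ for large $n$, this factor is within $Cn^{-1/2}$ of its mean and the first factor has norm at most $2\Lambda$. So $|\hat\psi-\psi|+\|\hat\gamma-\gamma\|_\infty\le C(\tau+e)$, which implies both claims.

\subsection*{Smooth blips}

Consider the event that, for all $S$, $u\in\mathcal U_S$ and $q\in\mathcal N_S$,
\begin{equation}\label{eq:event}
|(\Pn-\E)[u(Z-q)]|\le\delta\,\E|u|,\qquad \tfrac12\E|u|\le\Pn|u|\le\tfrac32\E|u| .
\end{equation}
The summands are bounded and have variance at most $C\E|u|$. Also, $\E|u|\ge c_1\nu^p/\Lambda$ when $u\ne0$. For $\delta\le1$, Bernstein's inequality bounds the probability of each failure by $2\exp(-cn\delta^2\nu^p)$. We have $n\delta^2\nu^p\asymp C_0^2\log n$, and there are at most $n^C$ inequalities, with $C$ free of $C_0$. For $C_0$ large, \eqref{eq:event} therefore holds with probability at least $1-1/n$. We work on this event.

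For $u\in\mathcal U_S$,
\[
|\Pn[u(Z-\gamma_S)]|\le\E[|b|I_S]+2\delta\,\E|u|\le\E[|b|I_S]+4\delta\,\Pn|u| .
\]
Hence $\sum_SD_S(\hat\gamma)\le\sum_SD_S(\gamma)\le e$. Every term is nonnegative because $0\in\mathcal U_S$.

Fix $S$, and put $q=\hat\gamma_S-\gamma_S$ and $u=\sign(q)I(|q|>14\delta)I_S$. If $u\in\mathcal U_S$, then
\begin{align*}
\E|uq|&=\E[u(Z-\gamma_S)]-\E[u(Z-\hat\gamma_S)]\\
&\le D_S(\gamma)+D_S(\hat\gamma)+8\delta\,\Pn|u|+2\delta\,\E|u|
\le D_S(\gamma)+D_S(\hat\gamma)+14\delta\,\E|u| .
\end{align*}
That is, $\E[(|q|-14\delta)_+I_S]\le D_S(\gamma)+D_S(\hat\gamma)$. If $u\notin\mathcal U_S$, then \eqref{eq:poly} forces $\sup_S|q|\le28\delta$. Since $|\hat\gamma-\gamma|\le|q|+2\delta$ on $S$, summing over the cubes gives
\begin{equation}\label{eq:L1}
\E(|\hat\gamma-\gamma|-30\delta)_+\le2e .
\end{equation}
This is the second claim.

Now let $x=\|\hat\gamma-\gamma\|_\infty\le2\Lambda$, and suppose that $x\ge480\delta$. Take a cube in $[0,1]^p$ of side $cx^{1/s}$ that contains a point where $x$ is attained. Both functions lie in $\mathcal G$. So, for small $c$, their difference is within $x/8$ of a polynomial of degree less than $s$ on this cube. By \eqref{eq:poly}, $|\hat\gamma-\gamma|\ge7x/16-x/8=5x/16$ on a set of volume at least $cx^\beta$. Since $30\delta\le x/16$, (B.1) and \eqref{eq:L1} give $x^{1+\beta}\lesssim e$. The first claim follows. \qed

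\section*{Appendix B - The lower bound}

We prove Theorem~\ref{thm:main}(b). We construct two hypotheses, each a finite mixture of laws, that are close in total variation but have different targets. The laws are generated sequentially with independent errors, so that (A.1)--(A.3) hold. Each $V_l$ will be uniform on its cube with probability $1-w_l\ge1/2$, and uniform on a finite set of \emph{marked points} with probability $w_l$. This ensures the conditions on the distribution of $V_l$ in (B.1) for large $\Lambda$.

Let $z$ be the center of the cube. Let $B(u)=\exp\{1-1/(1-|u|^2)\}$ for $|u|<1$, and $B(u)=0$ otherwise. We drop the time index in the first two steps.

\subsection*{Step 1: blips with one marked point}

The marked point is $z$. For small $t>0$, let $B_t(v)=B\{(v-z)/t^{1/s}\}$ at a smooth time-point and $B_t\equiv1$ at a linear one. Put $s'=\min(s,1)$, with $s'=1$ in the linear case, and
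\[
f^\circ(v)=\frac{1+\|\nabla B\|_\infty}{s'}\,\sign(v_1-\tfrac12)\,|v_1-\tfrac12|^{s'} .
\]
For $|\theta|\le1$, the function $f=f^\circ+\theta tB_t$ is affine in the linear case and has uniformly bounded H\"older norm in the smooth case.

The function $f$ increases in $v_1$ with slope at least one. This is clear where $B_t$ is constant. On the support of a bump of radius $\nu=t^{1/s}$, the slope of $f^\circ$ is at least $(1+\|\nabla B\|_\infty)\nu^{s'-1}$, while that of $tB_t$ is at most $\|\nabla B\|_\infty\nu^{s'-1}$ in absolute value. Hence $\vol\{|f|\le x\}\le2x$. Since $f(z)=\theta t$,
\begin{equation}\label{eq:margin1}
P\{|f(V)|\le x\}\le10x^\alpha\qquad\text{if }w\le t^\alpha\text{ and }\tfrac18\le|\theta|\le1 .
\end{equation}
We will also use $\E B_t(V)\asymp w+t^\beta$.

\subsection*{Step 2: blips with many marked points}

This construction is needed only when $\alpha<\beta$. Let $t=c_0n^{-1/(2+\beta)}$ with $c_0$ small, $\nu=t^{1/s}$ and $R=t^{\alpha/p}$. Then $R\to0$ and $R/\nu\to\infty$. Inside $\{|v-z|\le R\}$, choose $N\asymp(R/\nu)^p=t^{\alpha-\beta}$ disjoint balls of radius $\nu$, with centers $z_i$. The marked points are $z_i+\nu u_0$, where $B(u_0)=1/2$.

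Let $\chi:[0,\infty)\to[0,1]$ be infinitely differentiable, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\theta\in[-\frac12,\frac12]^N$, put
\[
f_\theta(v)=t\Big\{1-\sum_{i=1}^N(2-\theta_i)B\Big(\frac{v-z_i}{\nu}\Big)\Big\}+|v-z|^{p/\alpha}\chi(|v-z|/R).
\]
The first term has bounded H\"older norm because $t=\nu^s$ and the balls are disjoint. The derivatives of order $i$ of the second term are $O(|v-z|^{p/\alpha-i})$, uniformly in $R$. Since $p/\alpha>s$, its H\"older norm is also bounded.

We claim that $\vol\{|f_\theta|\le x\}\lesssim x^\alpha$. For $x\ge t/4$, the set lies within distance $\max(2R,x^{\alpha/p})$ of $z$, which suffices. For $x<t/4$, it lies in the parts of the balls where $0.3\le B\le5/6$. There the radial derivative of $B$ is bounded away from zero, so the volume is at most $CN\nu^px/t\lesssim t^{\alpha-1}x\le x^\alpha$.

At the $i$th marked point, $f_\theta=t\theta_i/2$. Therefore, with $L=\lceil\log n\rceil$,
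\begin{equation}\label{eq:margin2}
P\{|f_\theta(V)|\le x\}\lesssim x^\alpha\qquad\text{if }w\le(t/L^2)^\alpha\text{ and all }|\theta_i|\gtrsim L^{-2}.
\end{equation}

\subsection*{Step 3: linking the time-points}

Fix $j\le k$. The time-points $j,\dots,k-1$ use Step~1 with levels $t_l$ and $f_l=f^\circ$. Time $k$ uses Step~1 or Step~2, with a function $f_k$ chosen in Step~4. All other time-points have $w_l=0$ and $f_l\equiv1$.

The $U_l$, and the $V_l$ with $l\le j$ or $l>k$, are drawn independently of the past, the $U_l$ being uniform. For $j\le l<k$, given the past, $V_{l+1}$ is drawn from its marked points with probability $t_lB_{t_l}(V_l)$ and is uniform otherwise. Thus
\[
w_{l+1}=t_l\,\E B_{t_l}(V_l).
\]
When time $k$ uses Step~1, we write $w_+=t_k\E B_{t_k}(V_k)$ for the analogous quantity. We take $t_l=w_l^{1/\alpha_l}$ at each time-point that uses Step~1, which gives
\begin{equation}\label{eq:chain}
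w_{l+1}\asymp t_l^{1+\min(\alpha_l,\beta_l)}=w_l^{1/\lambda_l},\qquad w_+\asymp w_k^{1/\lambda_k}.
\end{equation}
There is one exception. To bound the error of the blip at time $j$, we take $w_j=0$ and leave $t_j$ free. Then $w_{j+1}\asymp t_j^{1+\beta_j}$, or $w_+\asymp t_j^{1+\beta_j}$ if $k=j$.

Let $I_l$ indicate that $V_l$ is a marked point. The treatments are fair coins, independent of each other and of all covariates. The outcome $Y\in\{-1,1\}$ has conditional mean
\[
\mu=\kappa\sum_{l=1}^K(A_l-\tfrac12)f_l(V_l)+\kappa\sum_{l=j}^{k-1}(A_l-\tfrac12)(A_{l+1}-\tfrac18)I_{l+1},
\]
where the constant $\kappa\le1/16$ is small enough that $|\mu|\le1/4$.

Let $T_l$ be the fraction of the marked points of time $l$ at which $d_l=1$. The $l$th term of the second sum contributes nothing to $\gamma_{l+1}^*$, because $\E[A_l-\frac12|V_{l+1}]=0$. Consequently, \eqref{eq:target} gives $\gamma_k^*=\kappa f_k$ and
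\begin{equation}\label{eq:relay}
\gamma_l^*=\kappa\{f^\circ+(T_{l+1}-\tfrac18)\,t_lB_{t_l}\},\qquad j\le l<k .
\end{equation}
All other blips equal $\kappa$.

If $T_k=0$, then \eqref{eq:relay} gives $T_l=0$ for all $j\le l<k$. If $T_k\ge1/4$, it gives $T_l=1$ for all these $l$. In both cases $\frac18\le|T_{l+1}-\frac18|\le1$. By Step~1, (B.1) and (B.2) then hold at every time-point other than $k$ when $\Lambda$ is large. At time $k$, they will follow from Steps~1 and~2, using \eqref{eq:margin1} or \eqref{eq:margin2}.

\subsection*{Step 4: three ways to hide the rule at time $k$}

In each case, the two hypotheses share the same covariate distribution and the same working functions, with all $\hat\pi_l=1/2$. We show that the distributions of the sample are within $1/4$ in total variation.

\paragraph{Case I: $w_+\le\rho_k$.}
We use random signs, as in Robins et al (2009). Under hypothesis~0, $f_k=f^\circ-t_kB_{t_k}$. Let $\mu_0$ be its mean function, and take the $\hat Q_l$ to be its true outcome regressions. Put $\omega=\{\kappa t_kB_{t_k}(V_k)\}^{1/2}\le1/4$. Divide $[0,1]$ into $4n^2$ equal intervals, and let $\xi(\cdot)$ take independent fair signs on them. Under hypothesis~1, draw $\xi$ and change two parts of the law:
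\[
\pi_k(1|H_k)=\tfrac12\{1+\xi(U_k)\omega\},\qquad \mu=\mu_0+(2A_k-1)\omega^2-\xi(U_k)\omega .
\]
The last term involves no treatment, and $A_1,\dots,A_{k-1}$ are still fair coins. So the blips are those of Step~3 with $f_k=f^\circ+t_kB_{t_k}$. Thus $T_k=0$ under hypothesis~0 and $T_k=1$ under hypothesis~1.

All remainders vanish under hypothesis~0. Under hypothesis~1, $|\hat\pi_k-\pi_k|=\omega/2$ and $|\hat Q_k-Q_k|\le2\omega$. Hence $\Rem_k\le2\E\omega^2=2\kappa w_+\le\rho_k$, and the other remainders vanish.

Write $\sigma=2A_k-1$. Given all other variables of a patient, the probability of $(\sigma,Y=y)$, averaged over one fair sign $\xi$, is
\[
\tfrac14\,\E_\xi\big[(1+\sigma\xi\omega)\{1+y(\mu_0+\sigma\omega^2-\xi\omega)\}\big]=\tfrac14(1+y\mu_0).
\]
The two hypotheses therefore agree unless two patients have $U_k$ in the same interval. This has probability at most $1/8$.

\paragraph{Case II: $t_k\le cn^{-1/(2+\beta_k)}$, and either $\alpha_k\ge\beta_k$ or $w_k=0$.}
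Take $f_k=f^\circ-t_kB_{t_k}$ under hypothesis~0 and $f_k=f^\circ+t_kB_{t_k}$ under hypothesis~1, so that $T_k$ is $0$ or $1$. Take $\hat Q_l=0$. All remainders vanish. Since $|\mu|\le1/4$, the Kullback--Leibler divergence between the samples is at most $Cnt_k^2\,\E B_{t_k}(V_k)\lesssim nt_k^{2+\beta_k}$. Pinsker's inequality gives the claim for small $c$.

\paragraph{Case III: $\alpha_k<\beta_k$ and $w_k\le(t/L^2)^{\alpha_k}$, with $t$ and $L$ from Step~2.}
Take $f_k=f_\theta$ and $\hat Q_l=0$. Again all remainders vanish. We draw the $\theta_i$ independently from one of two priors with matching moments, a method due to Lepski, Nemirovski and Spokoiny (1999).

The Fej\'er kernel $F(x)=L^{-1}|\sum_{r=0}^{L-1}e^{\mathrm irx}|^2$ is a nonnegative trigonometric polynomial of degree $L-1$, with constant term $1$ and $F(0)=L$. Give mass $F(x)/(2L)$ to each of the $2L$ points
\[
x=\pi(r+\tfrac12)/L\quad\text{(hypothesis 0)},\qquad x=\pi r/L\quad\text{(hypothesis 1)},\qquad r=0,\dots,2L-1,
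\]
and set $\theta_i=[\cos x-\cos\{\pi/(4L)\}]/4$. On either grid, the average of a trigonometric polynomial of degree less than $2L$ is its constant term. Both priors are therefore probability distributions, and their moments agree up to order $L$.

Every grid point other than $0$ is at angular distance at least $\pi/(2L)$ from $0$. So $cL^{-2}\le|\theta_i|\le1/2$, and $\theta_i>0$ only when $x=0$. This has probability $0$ under hypothesis~0 and $1/2$ under hypothesis~1. Hence $T_k=0$ under hypothesis~0. Since $N\to\infty$, $T_k\ge1/4$ with probability tending to one under hypothesis~1.

Condition on all covariates and treatments, whose law does not involve $\theta$. The outcomes of patients in different balls are independent under each mixture, so the total variation distance is at most the sum of the distances for the $N$ balls. For ball $i$, the likelihood ratio relative to $\theta_i=0$ is $\prod_{r=1}^n(1+\theta_ib_r\varepsilon_r)$, where $r$ now indexes patients and
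\[
b_r=\kappa t(A_{kr}-\tfrac12)B\{(V_{kr}-z_i)/\nu\},\qquad \varepsilon_r=Y_r/(1+Y_r\mu_r).
\]
Here $\mu_r$ is the mean of $Y_r$ at $\theta=0$. At that value, the $\varepsilon_r$ are independent, with mean zero and variance $1/(1-\mu_r^2)\le2$.

Expand the product over subsets $J$ of patients, and subtract its averages under the two priors. The terms with $|J|\le L$ cancel. The others are orthogonal, and their moment differences are at most one in absolute value. So the squared distance for this ball is at most $\sum_{|J|>L}\prod_{r\in J}2b_r^2$.

We have $\E b_r^2\lesssim t^2(\nu^{p_k}+w_k/N)\lesssim t^{2+\beta_k}$, so $2n\E b_r^2\le1$ when $c_0$ is small. Averaging over covariates and treatments and using Jensen's inequality, the total distance is at most
\[
N\Big\{\sum_{m>L}\binom nm(2\E b_1^2)^m\Big\}^{1/2}\le N\Big(\sum_{m>L}\frac1{m!}\Big)^{1/2}.
\]
This tends to zero, because $N\le n$ for large $n$ and $L!$ exceeds every power of $n$.

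\subsection*{Step 5: conclusion}

Suppose that the targets under the two hypotheses are always at distance at least $2x$, apart from the event $T_k<1/4$ under hypothesis~1 of Case~III. Suppose also that an estimator has error less than $x$ with probability greater than $2/3$ under every admissible law. Choose hypothesis~0 when the estimate is at distance less than $x$ from one of its targets. The two error probabilities of this test sum to at most $2/3+o(1)$. By Step~4, they sum to at least $3/4$, a contradiction for large $n$. It remains to obtain the required separations.

\emph{Rules.} Unrolling \eqref{eq:rates} gives
\[
\underline m_j\asymp\max_{k\ge j}\big\{\max(\underline\tau_k^{\alpha_k},\rho_k^{\lambda_k})\big\}^{\lambda_j\cdots\lambda_{k-1}},
\]
where an empty product equals one. Take $k$ attaining the maximum, and $w_j=c\,\underline m_j$. By \eqref{eq:chain}, $w_k\le c'\max(\underline\tau_k^{\alpha_k},\rho_k^{\lambda_k})$, where $c'\to0$ as $c\to0$. For small $c$, all the $w_l$ and $t_l$ are as small as required. If the second term is the larger, Case~I applies. Otherwise Case~II applies when $\alpha_k\ge\beta_k$, and Case~III when $\alpha_k<\beta_k$. By Step~3, the rules at time $j$ under the two hypotheses disagree on a set of probability at least $w_j/4$. This proves the bound for $\tilde d$.

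\emph{Blips.} We have
\[
\underline r_j\asymp\max\big\{\underline\tau_j,\ \rho_j^{1/(1+\beta_j)},\ \underline m_{j+1}^{1/(1+\beta_j)}\big\}.
\]
Take $w_j=0$ and $t_j=c\,\underline r_j$. If the first term is the largest, use Case~II with $k=j$. If the second is, use Case~I with $k=j$. If the third is, then $w_{j+1}\asymp t_j^{1+\beta_j}\le c'\underline m_{j+1}$, and we choose $k>j$ and the case as in the preceding paragraph, with $j+1$ in place of $j$. By \eqref{eq:relay} or the definition of $f_j$, the values of $\gamma_j^*(z)$ under the two hypotheses differ by at least $\kappa t_j/4$. This proves the bound for $\tilde\gamma$.

If all $\rho_k=0$, only Cases~II and~III are used, and all treatments are fair coins. \qed

\section*{Appendix C - Ties can rule out consistency}

We prove Proposition~\ref{prop:ties}. Let $(a_i,b_i)$, $i\ge1$, be the open intervals removed in constructing the Cantor set $\mathcal C\subset[0,1]$. Let $V_3$ have mass $2^{-i-1}$ at each of $a_i$ and $b_i$, and put $g(a_i)=-1$ and $g(b_i)=1$. Let $V_1$ and $V_2$ be empty, and let the treatments be fair coins, independent of each other and of $V_3$. For $\theta\in\mathcal C$, let $Y\in\{-1,1\}$ have conditional mean
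\[
\tfrac14\big\{(A_3-\tfrac12)(V_3-\theta)+(A_2-\tfrac12)A_3\,g(V_3)+(A_1-\tfrac12)A_2\big\}.
\]
Then \eqref{eq:target} gives
\[
\gamma_3^*(v)=\tfrac14(v-\theta),\qquad \gamma_2^*=\tfrac14\sum_i2^{-i-1}I(a_i\le\theta<b_i),\qquad \gamma_1^*=\tfrac14I(\gamma_2^*>0).
\]
All three blips are linear. For $\theta\in\mathcal C$, $\gamma_1^*$ equals $1/4$ if $\theta$ is one of the $a_i$ and equals $0$ otherwise. Both sets are dense in $\mathcal C$, so $\theta\mapsto\gamma_1^*$ is nowhere continuous on $\mathcal C$.

Suppose that an estimator were consistent at every $\theta\in\mathcal C$, and truncate it to $[0,1]$. Its expectation would be a polynomial in $\theta$ for each $n$, and would converge pointwise to $\gamma_1^*$. By Baire's theorem, a pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity. This is a contradiction. \qed

\section*{References}
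\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electronic Journal of Statistics} 17, 3008--3049.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

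Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Luedtke, A. R. and van der Laan, M. J. (2016). Super-learning of an optimal dynamic treatment rule. \emph{International Journal of Biostatistics} 12, 305--332.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society B} 65, 331--366.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

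Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

Talbot, D., Moodie, E. E. M. and Diorio, C. (2021). Double robust estimation of partially adaptive treatment strategies. arXiv:2111.04844.

Wallace, M. P. and Moodie, E. E. M. (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \emph{Biometrics} 71, 636--644.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.

Zhang, Y., Laber, E. B., Davidian, M. and Tsiatis, A. A. (2018). Interpretable dynamic treatment regimes. \emph{Journal of the American Statistical Association} 113, 1541--1549.

Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

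\endgroup
\end{document}
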